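\documentclass{article}
\usepackage{amsmath,amssymb,bm}

\title{Universal Influence on a Line:\\
Directed Ising Chains Can Approach the Mean-Field Magnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field theory predicts that an Ising network magnetizes once the interaction strength $\beta$ exceeds the inverse spectral radius of its couplings, whatever its geometry. On a line with short-range reciprocal couplings this prediction fails. We show that it is sharp when the couplings may be directed and site-dependent. Suppose that the total influence on each individual is at most one, and let $m_*$ be the largest solution of $m=\tanh\beta m$. For every $\beta>1$ and $\epsilon>0$, we convert any monotone Boolean circuit, in polynomial time, into a ferromagnetic chain whose range depends only on $\beta$ and $\epsilon$. Each input is switched on by a constant budget of external field. The exact steady-state magnetization per individual is then within $\epsilon$ of $m_*$ times the fraction of true outputs, even under a small bias of arbitrary signs. The factor $m_*$ and the threshold $\beta>1$ are optimal. It follows that a constant budget can magnetize arbitrarily long chains, that chains of fixed range approximate every viral influence function of the independent cascade model, and that choosing among given marketing campaigns is NP-hard to approximate within any constant factor on chains of sufficiently large fixed range.
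\end{abstract}

\section{Introduction}

Lynn and Lee \cite{LL16} proposed to study influence maximization \cite{KKT} in the steady state of an Ising system, with a marketer who spends a budget of external field. Their networks are weighted and directed. They showed that, under the mean-field (MF) approximation, every strongly-connected network orders at $\beta_c=1/\rho(J)$, where $\rho(J)$ is the spectral radius of the couplings, and that influence has diminishing returns when the biases are non-negative. Subsequent exact results on influence maximization \cite{LL18,BKM,CM} concern reciprocal networks, whose steady state is a Boltzmann distribution. There, diminishing returns survive by the GHS inequality \cite{GHS}, but the prediction of order depends on geometry, and it fails completely on a line. We ask what geometry rules out in the exact directed model, and we answer this for the line.

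Our method belongs to the theory of reliable computation. We use von Neumann's restoration of signals by majority vote \cite{vN}, and hierarchical error correction as developed by Tsirelson \cite{Tsirelson} and G\'acs \cite{Gacs}. In particular, the idea of a sequence of noisy systems, each simulating a more reliable one, is taken from \cite{Gacs}. These are the closest earlier results, but neither applies to Ising networks. Tsirelson's one-dimensional memory uses synchronous rules that change with time, and G\'acs's automaton is not monotone. A ferromagnet has no external clock and no negation, and at zero field it has no constants either. For monotone nearest-neighbor systems with positive periodic rates, Gray \cite{Gray} proved that order is impossible. Recent work in physics obtains long-lived memory \cite{SL} and universal simulation \cite{SLK} in other kinds of driven spin systems. Here we use only Glauber dynamics with fixed non-negative pair couplings at a single temperature.

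We obtain the following results.
\begin{enumerate}
\item On a chain of bounded range with no bias, a bounded budget yields asymptotically at most the MF magnetization. If the chain is reciprocal, it yields only a bounded total magnetization (Section 3).
\item At every $\beta>\beta_c$, suitably designed directed chains of fixed range approximately realize every monotone response to marketing, at the full MF amplitude (Theorem 4). This is our main result.
\item We draw consequences for influence maximization and for phase coexistence (Section 5):
\begin{itemize}
\item The best per-capita return on a bounded budget, over all chains of bounded range, equals the MF magnetization at every temperature (Corollary 5).
\item Viral marketing on an arbitrary graph can be reproduced on a line, and the selection of campaigns on a line is hard to approximate (Corollary 6).
\item An infinite directed Ising chain can have two oppositely magnetized phases that withstand small fields (Corollary 7).
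\end{itemize}
\end{enumerate}
The main text gives proof sketches. Complete proofs are in the appendices.

\section{Influence maximization on a chain}

Individuals $1,\dots,n$ hold opinions $\sigma_i\in\{\pm1\}$, and $J_{ij}\ge0$ is the influence of $j$ on $i$. In an external field $\bm h$, an updating individual $i$ draws a new opinion with mean
\begin{equation}
\tanh\beta\Big(\sum_jJ_{ij}\sigma_j+h_i\Big).
\end{equation}
Each individual updates at the rings of an independent rate-one Poisson clock. The stationary law is unique and is the same as for the discrete-time dynamics of \cite{LL16}. We write $\langle\cdot\rangle$ for stationary averages and $M(\bm h)=\sum_i\langle\sigma_i\rangle$ for the exact \textit{magnetization}. Given a bias $\bm b$ and a budget $H$, Ising influence maximization asks for the field $\bm h\ge0$ with $\sum_ih_i\le H$ that maximizes $M(\bm b+\bm h)$.

\textbf{Definition 1.} (\textit{Chain}) A \textit{chain of range $r$} is a matrix $J\ge0$ with zero diagonal such that $J_{ij}=0$ for $|i-j|>r$ and $\sum_jJ_{ij}\le1$ for all $i$. It is \textit{reciprocal} if $J=J^T$.

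\textbf{Definition 2.} (\textit{Response of a circuit}) A \textit{monotone circuit} $\Gamma$ is an acyclic circuit of binary AND and OR gates with $q$ inputs and a list of $p$ outputs. Its size $|\Gamma|$ is the total number of inputs, gates and outputs. For $S\subseteq\{1,\dots,q\}$, its \textit{response} $F_\Gamma(S)$ is the fraction of outputs that are true when exactly the inputs in $S$ are true.

\paragraph{Notation.} We identify true with $+1$ and false with $-1$, so that $\wedge$ and $\vee$ are minimum and maximum. The \textit{dual} of a Boolean function is $f^*(x)=-f(-x)$, and $f$ is \textit{self-dual} if $f^*=f$. The majority of three values is written $\mathrm{maj}$.

\subsection{The mean-field prediction}

The MF equations are $m_i=\tanh\beta(\sum_jJ_{ij}m_j+h_i)$. If every row of $J$ sums to one, then $\beta_c=1$, and at zero field the largest solution has all components equal to
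\begin{equation}
m_*=\max\{m: m=\tanh\beta m\}.
\end{equation}
This number is positive exactly when $\beta>1$.

\section{Limits on the magnetization of a chain}

We begin with two upper bounds against which the main theorem should be measured. The first adapts the classical MF bound for reciprocal systems \cite{Thompson}. The second is standard.

\textbf{Theorem 3.}
\textit{Let $J$ be a chain of range $r$, and let $\bm h\ge0$ with $\sum_ih_i\le H$. For every $\epsilon>0$ there is a constant $C=C(\beta,\epsilon,r)$ such that
\[M(\bm h)\le(m_*+\epsilon)n+CH.\]
If $J$ is reciprocal, then $M(\bm h)\le2\beta re^{2\beta r}H$.}

\textit{Proof sketch.} The local field at each individual dominates a symmetric random variable, which makes the exact means a subsolution of the MF equations. In the reciprocal case, GHS bounds the response by zero-field correlations, and these decay exponentially.

\section{Directed chains realize every monotone response}

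Without reciprocity, the first bound of Theorem 3 can be approached. Moreover, the dependence of the magnetization on the marketer's choices can be prescribed.

\textbf{Theorem 4.}
\textit{For every $\beta>1$ and $\epsilon>0$ there are constants $r$, $H_0$ and $\eta>0$ with the following property. From any monotone circuit $\Gamma$ with $q$ inputs and $p$ outputs one can construct, in time polynomial in $|\Gamma|$,
\begin{itemize}
\item a chain $J$ of range $r$ on $n\ge p$ individuals, with $\rho(J)=1$, and
\item fields $\bm h^1,\dots,\bm h^q\ge0$ with disjoint supports, each of total size $H_0$,
\end{itemize}
such that, for every $S\subseteq\{1,\dots,q\}$ and every bias with $\max_i|b_i|\le\eta$,}
\begin{equation}
\left|\frac1nM\Big(\bm b+\sum_{a\in S}\bm h^a\Big)-m_*F_\Gamma(S)\right|\le\epsilon.
\end{equation}

We call the fields $\bm h^a$ \textit{campaigns}.

\textit{Proof sketch.} The main step shows that a narrow noisy circuit can simulate a wider and more reliable one. Each simulated gate is stored in many registers, which are spread along the line and share a narrow bus. Since there is no clock to schedule the bus, a register uses it only when a private random source emits a rare pulse. Addresses form an antichain of sets, so they can be recognized without negation. A collision or a fault on the bus harms only the few registers that are listening at that moment, and a majority vote removes the damage. The next level needs slower and rarer pulses, which we obtain from coincidences of the current ones. Iterating gives a level that is wide enough to hold $\Gamma$. At the bottom level, large groups of individuals follow the MF map and act as majority gates, and small cliques act as slow fair coins. An encoding of bits by square arrays then provides AND and OR without breaking the spin-flip symmetry.

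\textit{Remark.} The couplings are designed and vary along the chain, and the network is not strongly connected. The range is very large. The theorem concerns the steady state, and we claim no polynomial bound on the time needed to reach it.

\section{Consequences for influence maximization}

Take a circuit with one input that is copied to many outputs. Theorem 4 says that a single campaign of cost $H_0$ then magnetizes an arbitrarily long chain, even against the opposing bias $b_i=-\eta$ on every individual. Together with Theorem 3, this determines the best possible return on a bounded budget.

\textbf{Corollary 5.}
\textit{Let $M_{n,r}(H)$ be the supremum of $M(\bm h)$ over chains of range $r$ on $n$ individuals and fields $\bm h\ge0$ of total size at most $H$. For every $\beta>0$,
\[\sup_{r,H}\ \limsup_{n\to\infty}\frac{M_{n,r}(H)}n=m_*.\]
If only reciprocal chains are allowed, the left-hand side is zero.}

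Other circuits show that nothing remains of diminishing returns. In a reciprocal network with $\bm b\ge0$, GHS makes the magnetization submodular in the set of campaigns, on any graph (cf.\ \cite{LL18,BKM}). Directed chains behave very differently.

\textbf{Corollary 6.}
\textit{Let $\beta>1$ and $\bm b=0$.
\begin{enumerate}
\item For every $\epsilon>0$ there is a range $r$ such that, for every $q$ and every non-decreasing $F:2^{\{1,\dots,q\}}\to[0,1]$ with $F(\emptyset)=0$, some chain of range $r$ with $q$ campaigns has per-capita magnetization within $\epsilon$ of $m_*F(S)$ for all $S$. If $F$ is the expected fraction of nodes reached in an independent cascade model on $q$ nodes, the chain can be taken of size polynomial in $q$.
\item For every $A>1$ there is a range $r$ for which the following problem is NP-hard. Given a chain of range $r$, a list of campaigns of equal cost and an integer $k$, approximate within a factor $A$ the largest magnetization attainable with $k$ of the campaigns.
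\end{enumerate}}

The second statement concerns a given list of campaigns. It does not assert hardness when the budget may be placed anywhere. Finally, we let the length of the chain tend to infinity.

\textbf{Corollary 7.}
\textit{For every $\beta>1$ and $\epsilon>0$ there are $\eta>0$ and a finite-range chain indexed by $\mathbb Z$ with the following property. For every bias with $\sup_i|b_i|\le\eta$, the dynamics has stationary laws $\pi^+$ and $\pi^-$ such that}
\[\liminf_{n\to\infty}\ \pm\frac1{2n+1}\sum_{|i|\le n}\langle\sigma_i\rangle_{\pi^\pm}\ge m_*-\epsilon.\]

\section{Conclusions}

For directed Ising networks, one-dimensional geometry places no restriction on the critical interaction strength or the attainable magnetization beyond those already imposed by MF theory. It also allows any monotone response to marketing. Both the weak response of reciprocal chains and the diminishing returns of reciprocal networks therefore depend on reciprocity.

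Two questions seem natural. The first is how small the range can be. The second is how much asymmetry is needed: our construction relies on one-way links, and we do not know what happens when $J_{ij}/J_{ji}$ must stay close to one.

\section{Appendix A: Preliminaries}

We define a hierarchy of noisy circuits, show that each level simulates the next, and realize the lowest level in an Ising chain.

\subsection{Noisy circuits on a line}

\textbf{Definition 8.} (\textit{Strip}) A \textit{strip} is a finite row of \textit{cells}. Each cell holds \textit{signals} of three kinds: two \textit{sources} $\xi^+$ and $\xi^-$, some \textit{inputs}, and some \textit{gates}. A gate has a monotone rule $f:\{\pm1\}^3\to\{\pm1\}$ and three arguments, which are signals in the same or adjacent cells. Repeated arguments and cycles are allowed. One gate or input of each cell is its \textit{output}. The \textit{width} is the largest number of signals in a cell. The dual $C^*$ of a strip $C$ is obtained by dualizing every rule and exchanging the names of the two sources in every cell.

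Let $Q_0$ be a sufficiently large absolute integer constant, and let $R_0$ be sufficiently large in terms of $Q_0$. Put $\alpha_0=1.2$ and
\begin{equation}
Q_{k+1}=Q_k^2,\quad R_{k+1}=(Q_k-4)R_k,\quad
\alpha_{k+1}=\frac{\alpha_kQ_k+1}{Q_k-4},\quad \Lambda_k=Q_k^{24}.
\end{equation}
As long as $\alpha_k\le1.4$, we have $\alpha_{k+1}\le\alpha_k+7/(Q_k-4)$. Also $R_k\ge2^kR_0$. Hence, for all $k$,
\begin{equation}\label{par}
\alpha_k\le1.4,\qquad Q_k^{100}\le e^{R_k/100}.
\end{equation}
We use (\ref{par}) freely to absorb powers of $Q_k$.

\textbf{Definition 9.} (\textit{Run}) Declare some inputs of a strip \textit{active}, and drop the index $k$ from the parameters. A \textit{level-$k$ run} consists of:
\begin{itemize}
\item positive integers $K,T$ with $\Lambda K\le T$;
\item independent random elements $\omega(c,t)$, indexed by cells $c$ and times $t\in\mathbb Z$;
\item three events at each $(c,t)$, called a \textit{fault}, a \textit{pulse} and a \textit{blip}, determined by the $\omega(c',t')$ with $|c'-c|\le2$ and $|t'-t|\le T$;
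\item random values $x_g(t)\in\{\pm1\}$ for all signals $g$.
\end{itemize}
Write $x_g[I]=\min_{t\in I}x_g(t)$, and call $[(j-1)T,(j+1)T]$ \textit{slot $j$}. For every cell $c$ and time $t$ we require the following.
\begin{enumerate}
\item[(R1)] If there is no fault at $(c,t)$, then the active inputs of $c$ equal $+1$ at time $t$, and every gate $g$ of $c$, with rule $f$ and arguments $g_1,g_2,g_3$, satisfies
\[x_g(t)\ge f\big(x_{g_1}[I],x_{g_2}[I],x_{g_3}[I]\big),\qquad I=[t-K,t-1].\]
\item[(R2)] If there is a pulse at $(c,t)$, then $\xi^+_c$ equals $+1$ throughout $[t-\Lambda K,t]$. If there is no blip at $(c,t)$, then $\xi_c^-$ equals $+1$ at time $t$.
\item[(R3)] A pulse at $(c,t)$ has probability at least $e^{-\alpha R}$. A given slot contains a blip of $c$ with probability at most $e^{-R}$, and a fault of $c$ with probability at most $e^{-2QR}$.
\end{enumerate}

A run provides only lower bounds. Upper bounds will come from duality. We record three immediate facts.
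\begin{itemize}
\item Every interval of length at most $T$ lies in a slot.
\item The events of cells at mutual distances at least $5$ are independent. So are the events of slots whose indices are at mutual distances at least $5$.
\item Suppose an acyclic subcircuit of depth at most $\Delta$ computes a function $f$ of certain signals, and its cells have no fault in $[t-\Delta K,t]$. By iterating (R1), its value at time $t$ is at least $f$ of the minima of those signals over $[t-\Delta K,t-1]$. We call this \textit{propagation}.
\end{itemize}

\subsection{A narrow strip simulates a wider and more reliable one}

\textbf{Lemma 10.}
\textit{Every strip $C'$ of width at most $Q_{k+1}$ can be converted into a strip $\Phi_k(C')$ of width at most $Q_k$. It has the same inputs, and it has a block of $5Q_k^{23}$ cells in place of each cell of $C'$. The following hold.
\begin{enumerate}
\item $\Phi_k(C')^*=\Phi_k(C'^*)$, up to renaming gates.
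\item Every level-$k$ run of $\Phi_k(C')$, with parameters $K,T$, induces a level-$(k+1)$ run of $C'$, with parameters $K',T'$ and the same active inputs.
\item If $o'$ is the output of a cell of $C'$ and $o$ is the output of a cell in its block, then
\[\mathbb P\big(x_o[-T,0]=-1\big)\le\mathbb P\big(x'_{o'}[-T',0]=-1\big)+e^{-R_k/5}.\]
\end{enumerate}}

\textit{Proof.} Unprimed parameters belong to level $k$ and primed ones to level $k+1$. Put
\[N=Q^{23},\quad D=100Q^3,\quad d=\lceil\log_2D^2\rceil,\quad I_1=\lceil e^{1.5R}\rceil,\quad I_2=\lceil e^{3R}\rceil,\]
\[K_1=(5I_1+2)T,\qquad K'=(2d+1)K_1,\qquad T'=10I_2T.\]
Then $3^d\le Q^{10}$ and $\Lambda'K'/T+5\le e^{1.6R}$. In particular, $\Lambda'K'\le T'$.

\textit{Step 1: Layout.} Every fifth cell of a block is a \textit{site}, so a block has $N$ sites. A site hosts at most one \textit{sender}. A sender is an input of $C'$, one of two gates $z^\pm$ that will serve as the new sources, or a \textit{register}. Each register is assigned a monotone rule and three arguments. These arguments are senders in the \textit{region} of its block, meaning that block together with the adjacent blocks.

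Every gate and every input of $C'$ is represented in its block by $3^d$ registers, called its \textit{copies}. A \textit{reader} of a signal of $C'$ is a complete ternary tree of majority registers, of depth $d$, whose $3^d$ leaves are the copies of that signal. For a source, all leaves are the corresponding gate $z^\pm$.

A copy of a gate applies the rule of that gate to the roots of three private readers, one for each argument. A copy of an input applies the identity rule to that input. Each block has one more reader, for $o'$. Its root is wired by identity gates to the outputs of all cells in the block. In total a block has at most $2Q^29^d+3^d+Q^2+2\le N$ senders.

\textit{Step 2: Buses.} Fix a block and let $w=\lceil\log_23N\rceil$. Give the senders $z$ in its region distinct addresses $A_z\subset\{1,\dots,2w\}$ of size $w$. No address contains another. For a site $v$ of the block that hosts a register $y_v$, let $f_v$ be the assigned rule and $z_1(v),z_2(v),z_3(v)$ the assigned arguments. For $l\le3$ and $i\le2w$, build acyclic circuits for
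\begin{align*}
a^+_{l,i}&=\bigvee_{v:\,i\in A_{z_l(v)}}\xi_v^+, &
e^+_l&=\bigvee_z\Big(z\wedge\bigwedge_{i\in A_z}a^+_{l,i}\Big),\\
a^-_{l,i}&=\bigwedge_{v:\,i\in A_{z_l(v)}}\xi_v^-, &
e^-_l&=\bigwedge_z\Big(z\vee\bigvee_{i\in A_z}a^-_{l,i}\Big).
\end{align*}
In the cell $v$, place gates computing
\begin{gather*}
\mathrm{set}_v=\xi_v^+\wedge f_v(e_1^+,e_2^+,e_3^+),\qquad
\mathrm{keep}_v=\xi_v^-\vee f_v(e_1^-,e_2^-,e_3^-),\\
y_v=\mathrm{maj}(\mathrm{set}_v,\mathrm{keep}_v,y_v).
\end{gather*}
As Boolean functions of the sources and senders, these have two properties.
\begin{enumerate}
\item[(B1)] If $\xi_v^+=+1$, then $e_l^+\ge z_l(v)$ for each $l$.
\item[(B2)] If $\xi^-_{v'}=+1$ at all sites $v'\ne v$ of the block, then $e_l^-\ge z_l(v)$ for each $l$.
\end{enumerate}
For (B1), consider the term $z=z_l(v)$. For (B2), every other sender $z$ has some $i\in A_z\setminus A_{z_l(v)}$, and $a^-_{l,i}=+1$ for that $i$.

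\textit{Step 3: New sources.} Choose $Q$ \textit{trigger} sites and two further \textit{reset} sites in the block. Let $u^+$ be the AND of $\xi^+$ over the trigger sites, and $u^-$ the OR of $\xi^-$ over them. Define $\bar u^+$ and $\bar u^-$ in the same way from the reset sites. The gates $z^\pm$ have the rules
\[z^+=u^+\vee(\bar u^-\wedge z^+),\qquad z^-=u^-\wedge(\bar u^+\vee z^-).\]

An AND or OR with at most one term per cell can be made available throughout a region with $O(1)$ gates per cell, by accumulating it once from the left and once from the right. Each cell lies in at most three regions and hosts at most one sender. The width is therefore $O(w)\le Q$. All the acyclic circuits above have depth $O(N)$, and hence at most $\Delta:=\Lambda-2$.

Dualizing the construction exchanges the superscripts $\pm$, exchanges set with keep, and dualizes each $f_v$. Majority and identity rules are unchanged. This proves statement 1.

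\textit{Step 4: New faults.} Fix a block. Call a slot \textit{irregular} if it contains a fault in the region, or blips at two sites of the block. Call it \textit{crowded} if at least $D$ sites of the block have a fault or a blip in it. Call slot $j$ \textit{starved} if some site of the block has fewer than $D$ pulses among the times $(j-5i)T$, $1\le i\le I_1$. By (R3) and independence, these three events have probabilities at most
\[15Ne^{-2QR}+N^2e^{-2R}\le e^{-1.9R},\qquad(2Ne^{-R})^D,\qquad N\exp(-e^{0.1R}/8).\]
The last estimate is Chernoff's bound, since the expected number of pulses is at least $e^{0.1R}\ge2D$.

For a time $t$, let $j=\lfloor t/T\rfloor$, and let $\mathcal J(t)$ consist of the slots with indices in $[j-K'/T-1,j+1]$. It contains every slot that meets $[t-K',t]$, and it has at most $e^{1.6R}$ members. Declare a \textit{new fault} at $t$ if $\mathcal J(t)$ contains a crowded slot, a starved slot, or at least $D$ irregular slots.

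In the last case, $D/5$ of the irregular slots have the same index modulo $5$. This has probability at most $5(e^{1.6R}e^{-1.9R})^{D/5}=5e^{-6Q^3R}$. So a new fault has probability at most $e^{-5Q^3R}$. It depends on $t$ only through $j$, which takes at most $e^{3.1R}$ values in a new slot. A new slot therefore contains a new fault with probability at most $e^{-2Q^3R}\le e^{-2Q'R'}$.

\textit{Step 5: Undamaged registers work.} Suppose there is no new fault at $t$. Call a site \textit{damaged} if it has a fault or a blip in an irregular slot of $\mathcal J(t)$. Fewer than $D^2\le2^d$ sites are damaged. An undamaged site has no fault in any slot of $\mathcal J(t)$, because a fault makes the slot irregular. We claim that a register at an undamaged site $v$ satisfies
\begin{equation}\label{reg}
x_{y_v}(s)\ge f_v\big((x_{z_l(v)}[s-K_1,s-1])_{l\le3}\big)\qquad\text{for }t-2dK_1\le s\le t.
\end{equation}

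Assume that the right-hand side is $+1$. Slot $\lfloor s/T\rfloor$ is not starved, and fewer than $D$ slots of $\mathcal J(t)$ are irregular. So $v$ has a pulse at the center $t_0$ of a regular slot, with $s-K_1+T\le t_0<s$. By (R2), (B1) and propagation, $\mathrm{set}_v=+1$ on $[t_0-2K,t_0]$.

Next, let $t_0-2K\le s'\le s$, and choose a slot containing $[s'-\Delta K,s']$. If $v$ has no blip in this slot, then $\mathrm{keep}_v(s')=+1$ by (R1) and (R2) in the cell $v$ alone. If $v$ has a blip in it, then the slot is regular, because $v$ is undamaged. The region then has no fault in the slot, and no other site of the block has a blip in it. Now (B2) and propagation give $\mathrm{keep}_v(s')=+1$.

By (R1), $y_v=+1$ on $[t_0-K,t_0]$. Since $\mathrm{keep}_v$ remains $+1$, induction on time gives $y_v=+1$ up to time $s$. This proves (\ref{reg}).

The argument consulted the senders $z_l(v)$ only during regular slots, when all active inputs in the region equal $+1$. Hence (\ref{reg}) remains true if every active input on its right-hand side is replaced by $+1$.

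\textit{Step 6: New gates and inputs.} For a gate or input $g$ of $C'$, let $x'_g(t)$ be the depth-$d$ recursive majority of the values $x_y[t-dK_1,t]$, where $y$ runs over the copies of $g$. For a source, put $x'_g(t)=x_{z^\pm}(t)$.

Suppose there is no new fault at $t$, and let $t-(d+1)K_1\le s\le t$. Apply (\ref{reg}) level by level to a reader of $g$ that lies in the block and has no damaged site. Its root at time $s$ is at least $x'_g(s)$ if $g$ is a gate or an input, and at least $x'_g[s-dK_1,s]$ if $g$ is a source.

Now consider a gate of the simulated cell, with rule $f$ and arguments $g_1,g_2,g_3$. If one of its copies and the three readers of that copy are undamaged, then the copy is at least $f((x'_{g_l}[t-K',t-1])_{l\le3})$ throughout $[t-dK_1,t]$. Likewise, an undamaged copy of an active input is $+1$ throughout that interval. Since readers are private, fewer than $2^d$ copies are exceptions. A recursive majority of depth $d$ can equal $-1$ only if at least $2^d$ of its leaves do. This proves (R1) at level $k+1$.

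\textit{Step 7: New pulses and blips.} Put $t_0=t-\Lambda'K'$. Declare a \textit{new pulse} at $t$ if
\begin{itemize}
\item all trigger sites have a pulse at $t_0$, and
\item no slot meeting $[t_0-T,t]$ contains blips at both reset sites or a fault in the block.
\end{itemize}
Then $u^+=+1$ on $[t_0-2K,t_0]$ and $\bar u^-=+1$ on $[t_0-2K,t]$. So $z^+=+1$ on $[t_0-K,t_0]$, and by induction up to time $t$. The trigger sites are independent of the reset sites, so a new pulse has probability at least
\[e^{-\alpha QR}(1-e^{-0.4R})-5Ne^{1.6R}e^{-2QR}\ge e^{-(\alpha Q+1)R}=e^{-\alpha'R'}.\]

With $j=\lfloor t/T\rfloor$, declare a \textit{new blip} at $t$ unless
\begin{itemize}
\item both reset sites have a pulse at a common time $t_1=(j-5i)T$ with $1\le i\le I_2$, and
\item no slot with index in $[j-5I_2-2,j+1]$ contains blips at all trigger sites or a fault in the block.
\end{itemize}
If there is no new blip, then $\bar u^+=+1$ on $[t_1-2K,t_1]$ and $u^-=+1$ on $[t_1-2K,t]$. As before, $z^-=+1$ at time $t$. As $t$ ranges over a new slot, at most $e^{3.1R}$ values of $j$ and at most $e^{3.1R}$ old slots are involved. So a new slot contains a new blip with probability at most
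\[e^{3.1R}\big(\exp(-e^{0.2R})+e^{-QR}+5Ne^{-2QR}\big)\le e^{-(Q-4)R}=e^{-R'}.\]

Let $\omega'(c',t)$ be the collection of the $\omega(c,t)$ over the block of $c'$. All new events at $(c',t)$ are determined within two blocks of $c'$ and within time $T'$ of $t$. This proves statement 2.

\textit{Step 8: Outputs.} By the estimates of Step 4, with probability at least $1-e^{-R/5}$ no slot of $\mathcal J(0)$ is irregular, crowded or starved. Then there is no new fault at time $0$ and no damaged site. If also $x'_{o'}[-T',0]=+1$, Step 6 shows that the root of the output reader is $+1$ on $[-2T,0]$. Propagation gives $x_o[-T,0]=+1$, which proves statement 3. \hfill$\square$

\subsection{Realizing the lowest level in an Ising chain}

At zero field the dynamics commutes with reversing all opinions, so the gates available to us are self-dual. The following classical fact, which goes back to Post (see \cite{Knuth}), shows that majority gates generate all monotone ones.

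\textbf{Lemma 11.}
\textit{A monotone self-dual function of $v$ variables is computed by a formula of majority gates of depth at most $v$.}

\textit{Proof.} For $v\le2$ the function is a coordinate. For $v\ge3$, suppressing the remaining variables,
\[f(x,y,z)=\mathrm{maj}\big(f(x,x,z),f(x,y,y),f(z,y,z)\big).\]
Indeed, unless $x=y=z$, one of the three substitutions changes nothing, one raises the argument, and one lowers it. Each function on the right is monotone and self-dual in $v-1$ variables. \hfill$\square$

Fix $\beta>1$ and $0<\gamma\le m_*/12$. Call a number \textit{high} if it is within $\gamma$ of $m_*$.

\textbf{Lemma 12.}
\textit{For arbitrarily large $R_0$ there are constants $Z$, $h_0$ and $0<\eta\le\gamma$ with the following property. Every strip $C$ of width at most $Q_0$ can be converted into a chain of range $2Z$ with $\rho(J)=1$. The chain has $Z$ consecutive individuals per cell, and its couplings come from a fixed finite set. The inputs of $C$ correspond to disjoint groups of individuals, all of the same fixed size.}

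\textit{Consider a field of absolute value at most $\eta$ outside these groups. Call an input \emph{raised} if the field is at least $h_0$ on its group, and \emph{free} if the field has absolute value at most $\eta$ there. Then the stationary process carries
\begin{itemize}
\item a level-$0$ run $x$ of $C$ in which the raised inputs are active, and
\item a level-$0$ run $x^*$ of $C^*$ in which the raised and the free inputs are active.
\end{itemize}
Moreover, each cell has a fixed average $Y$ of opinions such that $\sum_jJ_{ij}\sigma_j=Y$ for at least $(1-\gamma)Z$ of its individuals. If $o$ is the output of the cell, then:
\begin{enumerate}
\item on an event of probability at least $1-\gamma$, $x_o(0)=x^*_o(0)=+1$ implies that $Y(0)$ is high;
\item on an event of probability at least $\frac12-\gamma$, $x_o^*(0)=+1$ implies that $Y(0)$ is high.
\end{enumerate}}

\textit{Proof.} Attach to each clock ring an independent \textit{mark}, uniform on $[-1,1]$. The new opinion is $+1$ exactly when the mark is at most the quantity in Eq.~(1). Let $\nu$ be a large integer, and put $R_0=0.6\nu$ and $L=\nu^2$. Asymptotic notation refers to $\nu\to\infty$.

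\textit{Step 1: Majority units.} Iterates of $u\mapsto\tanh\beta u$ from any positive starting point converge to $m_*$. So we can choose $\ell\ge2$, and then $\delta>0$, such that
\begin{itemize}
\item $\ell$ iterations of $u\mapsto\tanh\beta u-2\delta$ take $m_*/4$ to at least $m_*-\gamma$;
\item $\ell$ iterations of $u\mapsto\tanh\beta u+2\delta$ take $1$ to at most $m_*+\gamma$.
\end{itemize}
Integer time $t$ will correspond to real time $t\theta$. Call an individual \textit{settled at $t$} if its clock rings in $((t+1)\theta-G,(t-1)\theta]$ but not in $((t-1)\theta,(t+1)\theta]$. Choose $\theta$ small and $G$ large so that this has probability at least $1-\delta/4$. These constants do not depend on $\nu$.

A \textit{bundle} is a set of $B$ individuals with identical rows of $J$. Let $U$ be their common value of $\sum_jJ_{ij}\sigma_j$, and let $V$ be their average opinion. Call the bundle \textit{typical} on $[t\theta,(t+1)\theta]$ if, for every $u\in[-1,1]$,
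\begin{itemize}
\item at least $(1+u-\delta)B/2$ members are settled at $t$ with last mark at most $u$, and
\item at least $(1-u-\delta)B/2$ members are settled at $t$ with last mark above $u$.
\end{itemize}
By the Glivenko--Cantelli theorem, this has probability tending to one as $B\to\infty$. We require $\beta\eta\le\delta$. Then, at every real time $s$ at which the bundle is typical,
\begin{equation}\label{bundle}
\tanh\Big(\beta\inf_{[s-G,s-\theta]}U\Big)-2\delta\le V(s)\le\tanh\Big(\beta\sup_{[s-G,s-\theta]}U\Big)+2\delta.
\end{equation}

A \textit{unit} is a sequence of $\ell$ bundles in which $U$ for each bundle after the first is the average opinion of the preceding one. Its \textit{value} is the average opinion of the last bundle. Suppose its bundles are typical on $[s-\ell G,s]$. By (\ref{bundle}), its value at $s$ has absolute value at most $m_*+\gamma$. The value is high if the first bundle has $U\ge m_*/4$ on $[s-\ell G,s-\theta]$.

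Let $U$ for the first bundle be the average of the values of three other units. If two of these are high and the third is at least $-m_*-\gamma$, then $U\ge m_*/3-\gamma\ge m_*/4$. The unit thus acts as a majority gate.

Using Lemma 11, we can now implement any monotone self-dual function $f$ of at most $3L^2+2$ units. We always add one copying unit at the root. Let $\kappa=O(\nu^4)$ be a multiple of $\theta$ that is at least $(3L^2+3)\ell G$. Induction on the depth gives the following.
\begin{enumerate}
\item[(U)] Suppose all bundles involved are typical on $[s-2\kappa,s]$. Assign $+1$ to the arguments that are high throughout $[s-\kappa,s-\theta]$, and $-1$ to the others. If $f$ evaluates to $+1$, then the root is high at time $s$.
\end{enumerate}

\textit{Step 2: Slow coins.} A \textit{coin} is a clique of $\lambda=\lceil\sqrt\nu\rceil$ individuals with mutual couplings $1/(\lambda-1)$ and no other incoming influence. Its average opinion is fed to a unit, which represents the coin in formulas. The coin is \textit{up} when this average is at least $m_*/2$. Its \textit{ideal version} is the stationary zero-field process driven by the same rings and marks.

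The ideal version has the Curie--Weiss law. Since $\beta>1$, its average lies in $(-m_*/2,m_*/2)$ with probability at most $e^{-c\lambda}$, for some $c>0$ and all large $\lambda$ \cite{Ellis}. By stationarity, it visits this set during a given time interval of length $a$ with probability at most $(1+\lambda a)e^{-c\lambda}$. It cannot change sign without such a visit. By symmetry, an ideal coin is therefore up throughout a given interval of length $O(\nu^4)$ with probability $\frac12-o(1)$.

Say that a coin \textit{regenerates} in a time interval of length one if all its members ring there and each has last mark below $-\tanh2\beta$. This has probability $e^{-O(\lambda)}$. In any field of size at most one, it sets all members to $+1$, whatever the past.

\textit{Step 3: Arrays.} Give each cell coins $\mu_1,\dots,\mu_L$ and $\zeta_1,\dots,\zeta_\nu$. Give each input $L$ coins of its own, whose members form its group. Represent each signal $g$ by an $L\times L$ array $y^g$ of units, and put
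\[\mathrm{row}(y)=\bigvee_i\bigwedge_jy_{ij}.\]
An array with a column of $+1$'s has $\mathrm{row}^*(y)=+1$. Define a function $\phi_g$ as follows:
\begin{itemize}
\item for a gate, $\phi_g=f(\mathrm{row}(y^{g_1}),\mathrm{row}(y^{g_2}),\mathrm{row}(y^{g_3}))$;
\item for $\xi^+$ and $\xi^-$, $\phi_g=\bigwedge_i\zeta_i$ and $\phi_g=\bigvee_i\zeta_i$, respectively;
\item for an input, $\phi_g$ is the AND of its coins.
\end{itemize}
Let $y^g_{ij}$ be the root of a formula for
\begin{equation}\label{array}
(\mu_i\wedge\mu_j)\vee(\mu_i\wedge\phi_g)\vee(\mu_j\wedge\phi_g^*).
\end{equation}
This function is monotone. It equals $\mu_i$ if $\mu_i=\mu_j$, it equals $\phi_g$ if $(\mu_i,\mu_j)=(+1,-1)$, and it equals $\phi_g^*$ if $(\mu_i,\mu_j)=(-1,+1)$. It is therefore self-dual, and Step 1 applies.

Let $Y$ be the value of the root of a formula for the self-dual function
\[\mathrm{maj}\big(\mathrm{row}(y^o),\mathrm{row}^*(y^o),\mu_1\big).\]
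Fill the cell up to a fixed size $Z$ with individuals for whom $\sum_jJ_{ij}\sigma_j=Y$. Choose $Z$ last, so that they form a fraction at least $1-\gamma$ of every cell. All rows of $J$ sum to one, so $\rho(J)=1$. Couplings join only equal or adjacent cells, so the range is at most $2Z$.

\textit{Step 4: Events.} Put $K=\kappa/\theta+1$ and $T=\lceil\exp(\nu^{2/3})\rceil$, so that $\Lambda_0K\le T$. Define the real intervals
\[E_t=[t\theta-(2\Lambda_0+3)\kappa,\,t\theta],\qquad W_t=((t-T)\theta,\,t\theta].\]
For large $\nu$, $E_t$ lies in the second half of $W_t$. Declare a fault at $(c,t)$ unless all of the following hold.
\begin{enumerate}
\item[(a)] All bundles of all units in $c$ and its neighbors are typical on $E_t$.
\item[(b)] Every coin of $c$ regenerates in the first half of $W_t$.
\item[(c)] No mark of a coin of $c$ in $W_t$ exceeds $\tanh\beta(h_0-1)$, or lies within $\beta\eta$ of a number $\tanh(\beta i/(\lambda-1))$ with $i$ an integer and $|i|<\lambda$.
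\item[(d)] Some ideal $\mu_i$ is up throughout $E_t$, and so is some ideal coin of each input of $c$.
\end{enumerate}
Declare a pulse if there is no fault and all ideal $\zeta_i$ are up throughout $E_t$. Declare a blip if there is a fault or no ideal $\zeta_i$ is up throughout $E_t$.

Under (b), the ideal coins on $E_t$ are determined by the rings and marks in $W_t$. So the three events have the locality required in Definition 9, where $\omega(c,t)$ records the rings and marks of $c$ in $((t-1)\theta,t\theta]$. Under (b) and (c), a coin in a field of size at most $\eta$ agrees with its ideal version on $E_t$, and the coins of a raised input are up on $E_t$.

Condition (b) fails with probability at most $e^{-\nu^2}$, and (d) fails with probability at most $(Q_0+1)(\frac12+o(1))^{\nu^2}$. Given $\nu$, choose $B$ and $h_0$ large and $\eta$ small so that (a) and (c) each fail with probability at most $e^{-\nu^2}$. A slot has $e^{o(\nu)}$ integer times. It therefore contains a fault with probability $e^{-\Omega(\nu^2)}$, and a blip with probability at most $2^{-\nu}e^{o(\nu)}$. A pulse has probability at least $2^{-\nu}e^{-o(\nu)}$. Since $0.6<\ln2<0.72$, this gives (R3) for large $\nu$.

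\textit{Step 5: The two runs.} Let $x_g(t)=+1$ exactly when some row of $y^g$ is high throughout $[t\theta-\kappa,t\theta]$. Define $x_g^*(t)$ in the same way with columns.

Suppose there is no fault at $(c,t)$, and let $\mu_i$ be the coin provided by (d). Its unit is high on $[t\theta-(2\Lambda_0+2)\kappa,t\theta]$. Let $g$ be a gate for which the right-hand side of (R1) is $+1$. For $s\in[t\theta-\kappa,t\theta]$, put $t'=\lceil s/\theta\rceil-1$. Then
\[t-K\le t'\le t-1,\qquad[s-\kappa,s-\theta]\subseteq[t'\theta-\kappa,t'\theta].\]
So $\phi_g$ evaluates to $+1$ under the assignment in (U). The middle term of (\ref{array}) makes row $i$ high at time $s$. Hence $x_g(t)=+1$.

The same application of (U) handles the other signals. For a raised input, $\phi_g$ evaluates to $+1$ because all its coins are up. For $\xi^-$, it does so in the absence of a blip. For $\xi^+$, it does so during a pulse, for all $s\in[t\theta-(2\Lambda_0+1)\kappa,t\theta]$. This interval is long enough because $K\theta\le2\kappa$. Thus $x$ satisfies (R1) and (R2).

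For $x^*$, use the last term of (\ref{array}), which makes column $i$ high when $\phi_g^*$ evaluates to $+1$. For a gate, $\phi_g^*$ is $f^*$ applied to $\mathrm{row}^*$ of the arguments. For the sources, dualizing exchanges the two functions $\phi_g$. For an input, $\phi_g^*$ is the OR of its coins, one of which is up on $E_t$ if the input is raised or free. So $x^*$ is a run of $C^*$ with the stated active inputs.

Finally, apply (U) to the formula for $Y$. Statement 1 holds on the event that there is no fault at $(c,0)$. Statement 2 holds on the event that, in addition, the ideal $\mu_1$ is up throughout $E_0$. \hfill$\square$

\section{Appendix B: Proofs}

We prove the main theorem first, since it follows directly from Appendix A.

\subsection{Theorem 4}

\textit{Proof (Theorem 4).} Choose $\gamma\le m_*/12$ with $(2\beta+10)\gamma\le\epsilon$. Apply Lemma 12 with $R_0$ so large that (\ref{par}) holds and $\sum_{k\ge0}e^{-R_k/5}\le\gamma$. None of the resulting constants depends on $\Gamma$.

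Let $k$ be least with $Q_k\ge4|\Gamma|$. Form a strip $C_k$ with $p$ cells. The first cell contains $\Gamma$, and identity gates carry the $j$th output of $\Gamma$ to the output of the $j$th cell. This strip has width at most $Q_k$ and is acyclic of depth at most $\Lambda_k$. Put $C_l=\Phi_l(C_{l+1})$ for $l<k$, and convert $C_0$ into a chain by Lemma 12. Then
\[p\le n=Zp\prod_{l<k}5Q_l^{23}\le ZpQ_k^{24},\qquad Q_k\le\max(Q_0,16|\Gamma|^2).\]
All steps are explicit, so the construction takes polynomial time. Let $\bm h^a$ equal $h_0+1$ on the group of input $a$ and zero elsewhere.

Consider any level-$0$ run of $C_0$, and suppose that output $j$ of $\Gamma$ is true on the set of active inputs. Lemma 10 induces runs of $C_1,\dots,C_k$. Write $T_k$ for the parameter $T$ of the last one. By propagation, the output of cell $j$ of $C_k$ is $+1$ on $[-T_k,0]$ unless some cell has a fault in $[-2T_k,0]$. Such a fault has probability at most $pe^{-2Q_kR_k}\le e^{-R_k/5}$. Now apply statement 3 of Lemma 10 repeatedly. For the output $o$ of any cell of $C_0$ descended from cell $j$,
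\begin{equation}\label{down}
\mathbb P(x_o(0)=-1)\le\sum_{l\le k}e^{-R_l/5}\le\gamma.
\end{equation}
By statement 1 of Lemma 10, the same holds for runs of $C_0^*$, with the dual circuit $\Gamma^*$ in place of $\Gamma$.

Apply the field $\bm b+\sum_{a\in S}\bm h^a$. The inputs in $S$ are raised and the others are free. All inputs are therefore active in $x^*$. Every output of $\Gamma^*$ is true when all its inputs are true, so (\ref{down}) applies to $x^*$ in every cell. Fix a cell descended from cell $j$.

Suppose first that output $j$ of $\Gamma$ is true on $S$. Then (\ref{down}) applies to $x$ as well. By statement 1 of Lemma 12, $Y(0)$ is high with probability at least $1-3\gamma$.

Suppose instead that output $j$ is false on $S$. By statement 2 of Lemma 12, $Y(0)$ is high with probability at least $\frac12-2\gamma$. The process $-\bm\sigma$ is stationary for the opposite field, in which the inputs outside $S$ are still free. Output $j$ of $\Gamma^*$ is true on the complement of $S$. The same argument applied to $-\bm\sigma$ therefore shows that $-Y(0)$ is high with probability at least $\frac12-2\gamma$.

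For at least $(1-\gamma)Z$ individuals of the cell, stationarity gives $\langle\sigma_i\rangle=\langle\tanh\beta(Y+b_i)\rangle$. When $\pm Y$ is high, $\tanh\beta(Y+b_i)$ is within $2\beta\gamma$ of $\pm m_*$. In both cases we conclude that
\begin{equation}\label{cell}
\left|\frac1Z\sum_{i\in\text{cell}}\langle\sigma_i\rangle-m_*\mathbf 1\{\text{output $j$ is true on $S$}\}\right|\le(2\beta+10)\gamma\le\epsilon.
\end{equation}
All cells of $C_k$ have the same number of descendants. Averaging (\ref{cell}) over the cells completes the proof. \hfill$\square$

\subsection{Theorem 3}

\textit{Proof (Theorem 3).} Fix $i$ and let $X=\beta(\sum_jJ_{ij}\sigma_j+h_i)$. Running the dynamics at fields $\bm h$ and $0$ with the same rings and marks shows that $X$ stochastically dominates a symmetric random variable. Its quantile function $\psi$ therefore satisfies $\psi(u)+\psi(1-u)\ge0$ for almost every $u$. For $x+y\ge0$,
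\[\frac{\tanh x+\tanh y}2=\frac{\sinh(x+y)}{\cosh(x+y)+\cosh(x-y)}\le\tanh\frac{x+y}2.\]
Apply this with $x=\psi(u)$ and $y=\psi(1-u)$, integrate, and use the concavity of $\tanh$ on $[0,\infty)$. We obtain
\[\langle\sigma_i\rangle=\langle\tanh X\rangle\le\tanh\beta\Big(\sum_jJ_{ij}\langle\sigma_j\rangle+h_i\Big).\]
Let $u_0=1$ and $u_{k+1}=\tanh\beta u_k$, so that $u_k\downarrow m_*$. Since $\tanh$ is increasing and $1$-Lipschitz, induction gives
\[\langle\sigma_i\rangle\le u_k+\sum_{l<k}\beta^{l+1}(J^l\bm h)_i.\]
The column sums of $J^l$ are at most $2rl+1$. Choosing $k$ with $u_k\le m_*+\epsilon$ and summing over $i$ proves the first bound.

If $J$ is symmetric, the stationary law is the Boltzmann distribution. The GHS inequality \cite{GHS} says that the covariances are non-increasing in non-negative fields. Hence $M(\bm h)\le\beta\sum_{i,j}h_j\langle\sigma_i\sigma_j\rangle_0$, where the subscript denotes zero field. The correlation $\langle\sigma_i\sigma_j\rangle_0$ is at most the probability that $i$ and $j$ are connected when each edge $e$ is open independently with probability $1-e^{-2\beta J_e}$ \cite{Grimmett}. The edges crossing a given gap between consecutive individuals have total weight at most $r$, and gaps at distance at least $r$ share no edge. Therefore
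\[\langle\sigma_i\sigma_j\rangle_0\le(1-e^{-2\beta r})^{\lfloor|i-j|/r\rfloor}.\]
The sum over $i$ is at most $2re^{2\beta r}$. \hfill$\square$

\subsection{Corollaries 5--7}

\textit{Proof (Corollary 5).} Both upper bounds follow from Theorem 3. Taking $\bm h=0$ gives the lower bound zero, which settles the reciprocal case and the case $\beta\le1$. For $\beta>1$, apply Theorem 4 to a single input copied to $p$ outputs. Let $p\to\infty$ and then $\epsilon\to0$. \hfill$\square$

\textit{Proof (Corollary 6).} For statement 1, take $p\ge2/\epsilon$ outputs, the $j$th being true when $F(S)\ge j/p$. Each is monotone and false on $\emptyset$. It is therefore an OR of ANDs, unless it is identically false. In that case, replace it by an additional input whose campaign is never used. The response is within $\epsilon/2$ of $F$, and Theorem 4 applies with accuracy $\epsilon/2$.

In an independent cascade model, $F(S)$ is the expected fraction of nodes reachable from $S$ in a random subgraph \cite{KKT}. By Hoeffding's inequality and a union bound over $S$, the average over some $O(q/\epsilon^2)$ sampled subgraphs is uniformly within $\epsilon/2$ of $F$. In a fixed subgraph, whether a given node is reached is an OR of inputs. So this average is the response of a circuit of polynomial size.

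For statement 2, fix $\epsilon$ with $m_*-\epsilon>A^2\epsilon$. Given a graph, let $\Gamma$ have one input per vertex and the single output $\bigwedge_{\{a,a'\}}(x_a\vee x_{a'})$, where the AND is over the edges. Some $k$ campaigns give $M\ge(m_*-\epsilon)n$ if the graph has a vertex cover of size $k$. Otherwise every choice gives $M\le\epsilon n$. An approximation within a factor $A$ would therefore decide Vertex Cover. \hfill$\square$

\textit{Proof (Corollary 7).} Take the chains from the proof of Corollary 5, with $p\to\infty$ and the single campaign applied. Place the origin at the start of a cell whose distances from the input group and from both ends tend to infinity. The couplings lie in a fixed finite set. Along a subsequence, they therefore agree eventually, on every finite window, with a chain on $\mathbb Z$.

Given $\bm b$, apply its restriction to each finite chain, and let $\pi^+$ be a subsequential local limit of the stationary laws. For a function $f$ of finitely many opinions, the finite generators applied to $f$ eventually agree with $\mathcal Lf$, where $\mathcal L$ is the generator of the infinite chain in the field $\bm b$. Hence $\int\mathcal Lf\,d\pi^+=0$ for all such $f$. For bounded finite-range rates, this implies that $\pi^+$ is stationary \cite[Chapter I]{Liggett}. The estimate (\ref{cell}) passes to the limit in every cell and gives the bound for $\pi^+$. To obtain $\pi^-$, apply the same argument to $-\bm b$ and reverse all opinions. \hfill$\square$

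\end{document}
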